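# Beyond the complexity value in $l_p$-norm and geometric optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The short-step interior-point method needs $O(\sqrt{m+r})$ Newton steps per digit of accuracy for an $l_p$-norm optimization problem with $n$ variables, $r$ constraints and $m$ power terms. We show that terms are cheaper than constraints. We assume that the exponents lie in a fixed compact subset of $(1,\infty)$, and that we are given a strictly feasible point, the radius of a feasible ball around it and a bound on its distance to an optimal solution. If all exponents are at least 2, then $\sqrt r+\min\{m,n\}^{1/3}$ Newton steps per digit suffice, up to logarithmic factors. For arbitrary mixed exponents, the bound is $\sqrt r+m^{1/3}r^{1/6}$. The proofs rest on a splitting of the self-concordancy inequality into two parts, whose costs add up. With the same initial data, geometric optimization with $m$ monomials admits the bound $\sqrt r+\min\{m,n\}^{1/3}\Lambda^{2/3}$, where $\Lambda\ge1$ is a known bound on the change of the logarithms of the monomials between the initial point and the optimal solution.

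**Keywords.** convex optimization, self-concordant functions, interior-point methods, proximal point method, geometric optimization, $l_p$-norm optimization.

## 1 Introduction

### 1.1 Structured convex optimization

Let $\{I_k\}_{k=1\ldots r}$ be a partition of $\{1,\ldots,m\}$, with empty sets allowed. The $l_p$-norm optimization problem is

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad f_k(x)=\sum_{i\in I_k}\frac1{p_i}\left|a_i^Tx-\alpha_i\right|^{p_i}+b_k^Tx-d_k\le0,\quad k=1,\ldots,r.\tag{LPO}$$

It contains linear optimization, convex quadratically constrained optimization and $l_p$ regression. Geometric optimization has the same shape, with exponentials instead of powers.

The theory of self-concordant functions [18] solves such problems in $O(\kappa\sqrt\nu\log(1/\epsilon))$ Newton steps, where $\kappa\sqrt\nu$ is the *complexity value* of a barrier. Improving on [8], Glineur [11] obtained the value $\sqrt{4m+r}$ for (LPO). This value charges as much for a term as for a constraint. When all exponents equal 2, however, the terms are free and $\sqrt r$ is enough. We ask how much a term really costs.

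### 1.2 Beyond self-concordant barriers

A better barrier does not seem to be the answer. Bubeck, Cohen, Lee and Li [5] proved that, for fixed $p>2$, any sign-symmetric self-concordant barrier for the $l_p$ ball of $\mathbb R^n$ has parameter at least $n$, up to logarithmic factors.

Faster methods exist for regression with a single exponent $p\ge2$ and no inequality constraint. It can be solved with about $m^{(p-2)/(3p-2)}$ linear systems [2], and $m$ can be replaced by $n$ [12]. Related cube-root bounds hold for quasi-self-concordant objectives [1, 3, 6, 10]. These methods minimize a single loss. We know of no earlier high-accuracy method that carries their gain over to (LPO), where every term has its own exponent and the unknown multipliers of the constraints reweight the terms.

### 1.3 Purpose and organization of the paper

Suppose that $m'$ terms have an exponent smaller than 2, and that they occur in $r'$ constraints. Under the assumptions given in the abstract, our main result (Theorem 4.2) solves (LPO) with

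$$\sqrt r+\bigl(\min\{m,n\}+m'\bigr)^{1/3}(1+r')^{1/6}\tag{1.1}$$

Newton steps per digit, up to logarithmic factors. This is polynomially smaller than $\sqrt{m+r}$ whenever $r$ is polynomially smaller than $m$. When all exponents are at least 2, it is the sum of the cost of $r$ linear constraints and the cost of one regression problem with large $p$. For instance, $n^{2/3}$ such constraints with polynomially many terms need only about $n^{1/3}$ steps. The method is deterministic and works in real arithmetic, with unit cost for evaluating scalar functions.

Section 2 introduces a split form of self-concordancy and proves a complexity theorem for it. Section 3 verifies this condition for weighted logarithmic barriers. Section 4 treats geometric and $l_p$-norm optimization, and Section 5 lists what remains open.

Several ingredients come from earlier work. Self-concordant saddle functions are due to Nemirovski [16], and the proximal method of multipliers to Rockafellar [20]. Proximal schemes also underlie recent optimal high-order methods for monotone problems [13, 21], and are combined with Newton's method for quasi-self-concordant penalties in [14]. Path-following with a cost that is the square root of a gap appears in [9]. We smooth powers as in [5], use leverage scores in the spirit of [12, 15], and cut the objective as in [19]. Our contributions are the way the two costs add up in Theorem 2.1, its application to terms with varying multipliers, and the maintenance of the smoothing in Lemma 4.2.

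## 2 Split self-concordancy

### 2.1 Definitions

Let $\Omega\subseteq\mathbb R^N$ be open and convex, and write $z=(x,y)$. Let $S\in C^3(\Omega)$ satisfy $\nabla^2_{xx}S\succ0$ and $\nabla^2_{yy}S\prec0$. With $\Sigma=\operatorname{diag}(I,-I)$, we define

$$B=\Sigma\nabla S,\qquad H=\operatorname{diag}(\nabla^2_{xx}S,-\nabla^2_{yy}S),\qquad\|h\|_z^2=h^TH(z)h=\nabla^2S(z)[h,\Sigma h].$$

The map $B$ is monotone, and we measure the separation of two points by

$$D(z,z')=\langle B(z')-B(z),z'-z\rangle=\int_0^1\|z'-z\|^2_{z+t(z'-z)}\,dt.$$

Below, "block diagonal" refers to the splitting $(x,y)$.

**Definition 2.1** *Let $0<\kappa\le1$ and $1\le L\le\infty$. The function $S$ is $(\kappa,L)$-split if there are computable block diagonal matrices $0\preceq M(z)\preceq H(z)$, with seminorms $|h|_z=(h^TM(z)h)^{1/2}$, such that for all $z,z'\in\Omega$:*

*(a) the sublevel sets of $D(z,\cdot)$ are compact subsets of $\Omega$;*

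*(b) for all $h$ and $e$,*

$$\left|\nabla^3S(z)[h,h,e]\right|\le2\|h\|_z^2\bigl(\kappa\|e\|_z+|e|_z\bigr);\tag{2.1}$$

*(c) $|z'-z|_z\le L$ implies $\frac12|h|_z\le|h|_{z'}\le2|h|_z$ for all $h$.*

**Note 2.1** *With $M=0$, condition (2.1) is self-concordancy with parameter $\kappa$. With a constant $M$ and no first term, it is quasi-self-concordancy. The usual treatment of compatibility conditions, as in [11, Lemma 3.3], absorbs the second term into the first. We keep them apart.*

### 2.2 Newton's method

Fix $W\ge0$ and a constant block diagonal matrix $M\succeq0$, with seminorm $|h|$. We will solve equations $A(z)=q$, where

$$A(z)=B(z)+WMz,\qquad\|h\|_{z,W}^2=h^TA'(z)h=\|h\|_z^2+W|h|^2.$$

We call $\sigma$ *admissible* on a convex set $U\subseteq\Omega$ if $\kappa\|h\|_z+|h|_z\le\sigma\|h\|_{z,W}$ for all $z\in U$ and all $h$. The value $\sigma=2$ is always admissible on $\Omega$. Polarizing (2.1) gives, on $U$,

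$$\left|\nabla^3S(z)[h,h',e]\right|\le2\sigma\|h\|_z\|h'\|_z\|e\|_{z,W}.\tag{2.2}$$

Only one of the three arguments is measured in the larger norm. For this reason $D$, which ignores $W$, will control the error of a Newton step.

**Lemma 2.1** *Let $\sigma$ be admissible on $U$, let $z_t=z+td\in U$ for $0\le t\le1$, and put $D=D(z_0,z_1)$ and $\rho=\|d\|_{z,W}$. For all $s,t\in[0,1]$:*

*(a) $\|h\|_{z_t,W}\le e^{\sigma\sqrt D}\|h\|_{z_s,W}$ for all $h$;*

*(b) $\|d\|_{z_t,W}\ge\rho/(1+\sigma t\rho)$, and $\|d\|_{z_t,W}\le\rho/(1-\sigma t\rho)$ if $\sigma t\rho<1$;*

*(c) $\|A(z_1)-A(z_0)-A'(z_0)d\|^*_{z_s,W}\le2\sigma De^{\sigma\sqrt D}$.*

*If $\sigma\rho\le\frac12$, it suffices to assume that $U$ contains the part of the segment lying in $\Omega$. In that case $z_1\in\Omega$ and $D\le2\rho^2$.*

*Proof.* The derivative of $\|h\|^2_{z_t,W}$ is $\nabla^3S(z_t)[h,d,\Sigma h]$. By (2.2), its absolute value is at most $2\sigma\|d\|_{z_t}\|h\|^2_{z_t,W}$. Since $\int_0^1\|d\|_{z_t}dt\le\sqrt D$, we get (a). Taking $h=d$ shows that $1/\|d\|_{z_t,W}$ is $\sigma$-Lipschitz, which gives (b).

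The inner product of the vector in (c) with $e$ is $\int_0^1(1-t)\nabla^3S(z_t)[d,d,\Sigma e]\,dt$. Applying (2.2) and (a) gives (c). Finally, if $\sigma\rho\le\frac12$, then (b) gives $D(z_0,z_t)\le2\rho^2$ as long as $z_t\in\Omega$. By Definition 2.1(a), the segment cannot leave $\Omega$. □

We say that $z'$ is *within $\epsilon$* of $z$ if $\|z'-z\|_{z,W}\le\epsilon$. For small $\epsilon$, Lemma 2.1 allows us to change the base point at the price of a factor 2. Part (b) with $\sigma=2$ also gives

$$\langle A(z')-A(z),z'-z\rangle\ge\frac{\rho^2}{1+2\rho},\qquad\rho=\|z'-z\|_{z,W}.\tag{2.3}$$

Fix $\epsilon_0\le1/100$. A point $z$ is an *$\epsilon_0$-solution* if $\|A(z)-q\|^*_{z,W}\le\epsilon_0$. By (2.3) and Lemma 2.1(b), an $\epsilon_0$-solution and an exact solution are within $2\epsilon_0$ of each other.

An *attempt* consists of at most a prescribed number of Newton steps $z^+=z-A'(z)^{-1}(A(z)-q)$. It succeeds, and returns $z^+$, as soon as $z^+$ is within $\epsilon_0$ of $z$. It fails if an iterate leaves $\Omega$ or the steps run out. By Lemma 2.1(c) with $\sigma=2$, a successful attempt always returns an $\epsilon_0$-solution.

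**Lemma 2.2** *Let $\sigma\le4$ be admissible on $U$, and let $z,z'\in U$ satisfy $\sigma\sqrt{D(z,z')}\le1/32$. Let $\tilde z,\tilde z'\in U$ be within $1/512$ of $z,z'$ respectively. Assume that $U$ contains all points of $\Omega$ within $1/(2\sigma)$ of $\tilde z'$. Then an attempt started at $\tilde z$ with $q=A(\tilde z')$ succeeds after $O(\log\log(4/(\sigma\epsilon_0)))$ steps.*

*Proof.* Let $z_t$ and $\tilde z_t$ parametrize $[z,z']$ and $[\tilde z,\tilde z']$. By Lemma 2.1(a), both $\tilde z-z$ and $\tilde z'-z'$ have $\|\cdot\|_{z_t}$-norm at most $1/256$, and hence so does $\tilde z_t-z_t$. Lemma 2.1 with $W=0$ and $\sigma=2$ then gives $\|\cdot\|_{\tilde z_t}\le2\|\cdot\|_{z_t}$. Therefore

$$\sqrt{D(\tilde z,\tilde z')}\le2\sqrt{D(z,z')}+1/64,\qquad\sigma\sqrt{D(\tilde z,\tilde z')}\le1/8.$$

Consider an iterate $u\in U$ with $\theta=\sigma\sqrt{D(u,\tilde z')}\le1/8$. We have

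$$A'(u)(u^+-\tilde z')=A(\tilde z')-A(u)-A'(u)(\tilde z'-u).$$

Taking the inner product with $u^+-\tilde z'$ and using Lemma 2.1(c) and (a), we find

$$\|u^+-\tilde z'\|_{\tilde z',W}\le2\theta^2e^{2\theta}/\sigma\le3\theta^2/\sigma.$$

Thus $u^+\in U$ and $\theta^+\le3\sqrt2\,\theta^2$. Since $3\sqrt2/8<1$, the convergence is quadratic. □

**Lemma 2.3** *If $q$ lies on a segment $[B(z_0),B(z_1)]$, then $B(z)+WM(z-a)=q$ has a unique solution for every $a\in\mathbb R^N$.*

*Proof.* Uniqueness follows from strict monotonicity. The Jacobian is invertible, so a solution can be continued along any deformation of the data that keeps it in a compact subset of $\Omega$.

Take first $W=0$ and move $q$ from $B(z_0)$ to $B(z_1)$. Monotonicity between the solution $z_t$ and $z_1$ gives $D(z_0,z_t)\le D(z_0,z_1)$. Hence $B(\bar z)=q$ has a solution. For $W>0$, move $a$ along a segment starting at $\bar z$. The solution satisfies

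$$D(\bar z,z)=-W\langle M(z-a),z-\bar z\rangle\le W|a-\bar z|^2/4.$$

In both cases Definition 2.1(a) provides the compact set. □

To move the right-hand side along a segment, we use *subdivision*. We try the whole segment and, in case of failure, treat its two halves recursively. The following count is of the type used in adaptive approximation [4].

**Lemma 2.4** *Let $A(z_t)=(1-t)q_0+tq_1$ for $0\le t\le1$, and write $D_I=D(z_s,z_t)$ for $I=[s,t]$. Every partition of $[0,1]$ into intervals satisfies*

$$\sum_ID_I/|I|\le D(z_0,z_1).$$

*If a try succeeds on every dyadic interval with $D_I\le\delta$, then subdivision makes at most $1+8\sqrt{D(z_0,z_1)/\delta}$ tries.*

*Proof.* Let $h_I$ be the increment of $z_t$ over $I$. Then

$$\sum_I\frac{D_I+W|h_I|^2}{|I|}=\sum_I\langle q_1-q_0,h_I\rangle=D(z_0,z_1)+W|z_1-z_0|^2.$$

The Cauchy–Schwarz inequality gives $\sum_I|h_I|^2/|I|\ge|z_1-z_0|^2$, which proves the first claim. At most $\min\{2^l,2^{-l}D(z_0,z_1)/\delta\}$ intervals of length $2^{-l}$ can therefore fail. The sum over $l$ is at most $4\sqrt{D(z_0,z_1)/\delta}$, and each failure creates two tries. □

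### 2.3 Complexity

**Theorem 2.1** *There is an absolute constant $c_0>0$ with the following property. Let $S$ be $(\kappa,L)$-split, $q^0=B(z_0)$, $q^*=B(z^*)$, $\Delta\ge D(z_0,z^*)$ and $\epsilon_0=c_0/(2+\Delta)$. Given these right-hand sides, the parameters, and an $\epsilon_0$-solution $\tilde z_0$ of $B(z)=q^0$, one can compute an $\epsilon_0$-solution of $B(z)=q^*$ in*

$$O\Bigl(\bigl(1+\kappa\sqrt\Delta+\Delta^{1/3}+\sqrt\Delta\,L^{-1/3}\bigr)\log^2(2+\Delta)\Bigr)$$

*Newton steps.*

*Proof.* Let $\Delta_1=\min\{\Delta,(L/100)^2\}$. Until the last paragraph we assume $D(z_0,z^*)\le\Delta_1$. We set

$$W=3+\Delta_1^{1/3},\qquad M=\tfrac14M(\tilde z_0),\qquad U=\{z\in\Omega:|z-\tilde z_0|\le L/2\}.$$

By Definition 2.1(c), we have $M\preceq H(z)$ on $U$, and $\sigma=\kappa+4/\sqrt W<4$ is admissible on $U$. Moreover,

$$|z-\tilde z_0|\le L/4\ \text{ and }\ D(z,z')\le L^2/64\quad\Longrightarrow\quad|z'-z|^2\le D(z,z').\tag{2.4}$$

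Indeed, $D(z,\cdot)$ increases along rays from $z$, and it dominates $|\cdot-z|^2$ as long as the latter is at most $L^2/16$.

*An exact trajectory.* Let $\bar q=q^0-q^*$ and $\rho_j=(1-1/W)^j$. Using Lemma 2.3, define proximal iterates by

$$B(z_j)+WMh_j=q^*+\rho_j\bar q,\qquad h_j=z_j-z_{j-1}.\tag{2.5}$$

This also holds for $j=0$, with $h_0=0$. Put $D_j=D(z_j,z_{j+1})$ and

$$V_j=\tfrac12W^2|h_j|^2+\rho_j\langle\bar q,z_j-z^*\rangle.$$

Subtract two consecutive equations (2.5) and take the inner product with $Wh_{j+1}$. Since $2\langle M(h_{j+1}-h_j),h_{j+1}\rangle\ge|h_{j+1}|^2-|h_j|^2$, we obtain

$$WD_j+\tfrac12W^2|h_{j+1}|^2+\rho_j\langle\bar q,z_{j+1}-z^*\rangle\le V_j.\tag{2.6}$$

Equation (2.5) also gives

$$\rho_j\langle\bar q,z_j-z^*\rangle=D(z_j,z^*)+W\langle Mh_j,z_j-z^*\rangle.\tag{2.7}$$

We prove by induction that

$$|z_j-z^*|^2\le D(z_j,z^*)\le2V_j\le2\rho_j\Delta_1.\tag{2.8}$$

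For $j=0$, this follows from (2.4). Assume it holds for $j$. By (2.7),

$$\rho_{j+1}\langle\bar q,z_{j+1}-z^*\rangle\ge-W|h_{j+1}|\,|z_j-z^*|.$$

Inserting this in (2.6), with $\rho_j/\rho_{j+1}\le3/2$, gives $WD_j\le\Delta_1+\frac98|z_j-z^*|^2\le4\Delta_1$. By (2.4), we get $|h_{j+1}|^2\le D_j\le2\Delta_1$, and so $|z_{j+1}-\tilde z_0|\le L/8$.

We now use $\frac34WD_j\ge\frac34W|h_{j+1}|^2$ and $1+\frac3{2W}\ge(1-\frac1W)^{-1}$ in (2.6), which gives

$$\tfrac14WD_j+\frac{V_{j+1}}{1-1/W}\le V_j.\tag{2.9}$$

As $z_{j+1},z^*\in U$, we have $|z_{j+1}-z^*|^2\le D(z_{j+1},z^*)$. Then (2.7) implies

$$V_{j+1}\ge D(z_{j+1},z^*)-\tfrac12|z_{j+1}-z^*|^2\ge\tfrac12D(z_{j+1},z^*).$$

This completes the induction. Summing (2.9) yields the key estimate

$$\sum_jD_j\le4\Delta_1/W.\tag{2.10}$$

*Tracking the trajectory.* Choose $J=O(W\log(2+\Delta))$ with $2\rho_J\Delta_1\le64^{-2}$. The point $z_j$ solves $A(z)=q_j$, where $q_j=q^*+\rho_j\bar q+WMz_{j-1}$ and $z_{-1}=z_0$. The algorithm uses the right-hand sides $\tilde q_j$ obtained by substituting the computed point $\tilde z_{j-1}$ for $z_{j-1}$, with $\tilde z_{-1}=\tilde z_0$. It passes from $\tilde q_j$ to $\tilde q_{j+1}$ by subdivision, each try being an attempt of $O(\log(2+\Delta))$ steps. All the equations involved are solvable by Lemma 2.3.

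Suppose a right-hand side changes by $WMe$, and its solution moves from $z$ to $\hat z$. Then

$$W|\hat z-z|^2\le\langle A(\hat z)-A(z),\hat z-z\rangle\le W|e|\,|\hat z-z|.$$

Thus $|\hat z-z|\le|e|$. If $\sqrt W|e|$ is small, (2.3) shows that $\hat z$ is within $2\sqrt W|e|$ of $z$. By induction,

$$\sqrt W|\tilde z_j-z_j|\le2(\sqrt W+j)\epsilon_0.$$

Since $\sqrt W+J=O(2+\Delta)$, a small enough $c_0$ ensures that the starting point and the target of every attempt are within $1/512$ of their counterparts on the exact segment $[q_j,q_{j+1}]$.

These counterparts satisfy $D(z_j,\cdot)\le D_j$ by Lemma 2.4, and hence $|\cdot-\tilde z_0|\le L/8$ by (2.4). Any point within $1/(2\sigma)$ of a target is at $|\cdot|$-distance at most $1/(2\sigma\sqrt W)\le1/8$ from it. Since $L\ge1$, the conditions on $U$ in Lemma 2.2 hold.

We may therefore apply Lemma 2.4 with $\delta=(32\sigma)^{-2}$. By (2.10), the number of attempts is at most

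$$J+256\sigma\sum_{j<J}\sqrt{D_j}\le J+512\sigma\sqrt{J\Delta_1/W}=O\bigl((1+\kappa\sqrt{\Delta_1}+\Delta_1^{1/3})\log(2+\Delta)\bigr).$$

By (2.8) and Lemma 2.2 with $W=0$ and $\sigma=2$, one last attempt from $\tilde z_J$ solves $B(z)=q^*$.

*The general case.* If $\Delta>\Delta_1$, apply subdivision to the segment $[q^0,q^*]$, with $W=0$ and $\delta=\Delta_1$. Each try is now the whole procedure above, stopped when it exceeds its budget. Its last attempt certifies any success. There are $O(\sqrt\Delta/L)$ tries, and each costs $O((\kappa L+L^{2/3})\log^2(2+\Delta))$ steps. □

## 3 Proving split self-concordancy

### 3.1 A saddle function for a weighted barrier

Let $E\succ0$ and $\|x\|_E^2=x^TEx$. We consider finitely many concave slacks

$$s_k(x)=-f_k(x)-\sum_{i\in Q_k}\phi_i^*(a_i^Tx-\alpha_i),$$

where $\phi_i^*$ is the conjugate of $\phi_i$. The functions $f_k\in C^3(\mathbb R^n)$ are convex, $\phi_i\in C^3(\mathbb R)$, and

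$$\left|\nabla^3f_k(x)[h,h,e]\right|\le\nabla^2f_k(x)[h,h]\,\|e\|_E,\tag{3.1}$$

$$\phi_i''\ge1,\qquad|\phi_i'''|\le\phi_i''.\tag{3.2}$$

Set $\ell_k=1$ if $Q_k\ne\emptyset$ and $\ell_k=0$ otherwise. Given a point $\bar x$ and weights $\omega_k\ge16$, we define the barrier

$$F(x)=\tfrac12\|x-\bar x\|_E^2-\sum_k\bigl(\ell_ks_k(x)+\omega_k\log s_k(x)\bigr).$$

Up to a constant, $F$ is the maximum over $y=(v,\lambda)$, with $\lambda_k>\ell_k$, of

$$S=\tfrac12\|x-\bar x\|_E^2+\sum_k\Bigl(\lambda_kf_k(x)+\sum_{i\in Q_k}\bigl[v_i(a_i^Tx-\alpha_i)-\lambda_k\phi_i(v_i/\lambda_k)\bigr]+\omega_k\log(\lambda_k-\ell_k)\Bigr).$$

The maximum is attained at $\lambda_k=\ell_k+\omega_k/s_k(x)$ and $v_i=\lambda_k(\phi_i^*)'(a_i^Tx-\alpha_i)$.

**Theorem 3.1** *The function $S$ is $(\kappa,L)$-split, with $\kappa=2/\min_k\sqrt{\omega_k}$ and $L=\frac14\min_{k:\ell_k=1}\sqrt{\omega_k}$ (an empty minimum is $\infty$).*

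*Proof.* Denote the components of a direction $h$ by $h_x$, $h_i$ (for $v_i$) and $h_k$ (for $\lambda_k$). For $i\in Q_k$, put $u_i=v_i/\lambda_k$ and $\dot h_i=(h_i-u_ih_k)/\lambda_k$. Then

$$\|h\|_z^2=\|h_x\|_E^2+\sum_k\Bigl(\lambda_k\nabla^2f_k[h_x,h_x]+\lambda_k\sum_{i\in Q_k}\phi_i''\dot h_i^2+\frac{\omega_kh_k^2}{(\lambda_k-\ell_k)^2}\Bigr).$$

We choose

$$|h|_z^2=\|h_x\|_E^2+\sum_{k:\ell_k=1}\Bigl(\lambda_k\sum_{i\in Q_k}\dot h_i^2+\frac{\omega_kh_k^2}{\lambda_k^2}\Bigr)\le\|h\|_z^2.$$

(a) The function $D(z,\cdot)$ grows at least linearly along rays, so its sublevel sets are bounded. The logarithms make it tend to $+\infty$ at the boundary of the domain, because the rest of $S$ is convex-concave.

(b) The third differentials of $\lambda_kf_k$, $\lambda_k\phi_i(v_i/\lambda_k)$ and the logarithms, evaluated at $[h,h,e]$, are respectively

$$\lambda_k\nabla^3f_k[h_x,h_x,e_x]+e_k\nabla^2f_k[h_x,h_x]+2h_k\nabla^2f_k[h_x,e_x],$$

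$$\lambda_k\phi_i'''\dot h_i^2\dot e_i-e_k\phi_i''\dot h_i^2-2h_k\phi_i''\dot h_i\dot e_i,\qquad\frac{2\omega_kh_k^2e_k}{(\lambda_k-\ell_k)^3}.$$

We have $\|e_x\|_E\le|e|_z$. We also have $|\dot e_i|\le|e|_z$, because $\lambda_k>1$ when $Q_k\ne\emptyset$. By (3.1) and (3.2), the terms containing $\nabla^3f_k$ or $\phi_i'''$ contribute at most $\|h\|_z^2|e|_z$.

For the other terms we use $|h_k|/\lambda_k\le|h_k|/(\lambda_k-\ell_k)\le\frac\kappa2\|h\|_z$, and the same inequality for $e$. The terms containing $e_k$ contribute at most $\kappa\|h\|_z^2\|e\|_z$. So do the remaining ones, by the Cauchy–Schwarz inequality.

(c) Let $z'=z+e$ with $|e|_z\le L$, and fix $k$ with $\ell_k=1$. Then $|e_k|\le\lambda_k/4$, so $\lambda_k/\lambda_k'\in[4/5,4/3]$. Moreover,

$$h_i-u_i'h_k=\lambda_k\bigl(\dot h_i-\dot e_ih_k/\lambda_k'\bigr).$$

Write the contribution of $k$ to $|h|_z^2$ as $a^2+b^2$, where $b=\sqrt{\omega_k}|h_k|/\lambda_k$. Since $\lambda_k\sum_i\dot e_i^2\le\omega_k/16$, the corresponding quantities at $z'$ satisfy

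$$\left|a'\sqrt{\lambda_k'/\lambda_k}-a\right|\le b/3,\qquad b'=b\lambda_k/\lambda_k'.$$

The ratio of $\sqrt{a'^2+b'^2}$ to $\sqrt{a^2+b^2}$ thus lies between $8/15$ and $16/9$. □

### 3.2 Moving the minimizer

Assume that all $s_k(\bar x)$ are positive, and let $X=\{x:s_k(x)\ge0\ \forall k\}$. Suppose that

$$\sum_k\omega_k\le\nu,\qquad\|x-x'\|_E^2\le\nu,\qquad\sum_k\ell_ks_k(x)\le\nu\qquad\text{for all }x,x'\in X.\tag{3.3}$$

Let $x(g)$ be the minimizer of $F(x)-g^Tx$. With its multipliers, it solves $B(z)=(g,0)$. An *approximation* of $x(g)$ is the $x$-part $\tilde x$ of an $\epsilon_0$-solution of this equation, with $\epsilon_0=c_0/(2+4\nu)$. The point $\bar x=x(\nabla F(\bar x))$ is known exactly.

**Corollary 3.1** *Assume (3.3). Let $r_1,r_2\ge1$ be such that $\omega_k\ge\nu/r_1$ for all $k$, and $\omega_k\ge\nu/r_2$ when $\ell_k=1$.*

*(a) We have $g^T(x'-x(g))\le3\nu$ for all $x'\in X$.*

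*(b) Suppose that $g'=2g$, or $g'=g/2$, or $(g'-g)^Tx$ varies by at most $4\nu$ on $X$. Then one can pass from an approximation of $x(g)$ to one of $x(g')$ in $O((\sqrt{r_1}+\nu^{1/3}r_2^{1/6})\log^2\nu)$ Newton steps.*

*(c) An approximation of $x(g)$ satisfies $s_k(\tilde x)\ge\frac12s_k(x(g))$ for all $k$.*

*(d) Let $\tilde x$ approximate $x(0)$, and let $\delta_k\ge0$ be the tangent of $s_k$ at $x(0)$ minus $s_k$. Then*

$$\sum_k\frac{\omega_k}{s_k(\tilde x)}\bigl(s_k(x')+\delta_k(x')\bigr)\le6\nu\qquad\text{for all }x'\in X.$$

*Proof.* Let $x=x(g)$ and $\lambda_k=\ell_k+\omega_k/s_k(x)$, and take tangents at $x$. The equation $\nabla F(x)=g$ gives

$$g^T(x'-x)+\sum_k\lambda_k\bigl(s_k(x')+\delta_k(x')\bigr)=\langle E(x-\bar x),x'-x\rangle+\sum_k\lambda_ks_k(x)\le\frac\nu4+2\nu.$$

This proves (a), and it also proves (d) once (c) is known.

For (b), the value of $D$ between the two solutions is $(g'-g)^T(x(g')-x(g))$. It is at most $4\nu$ in each case, by (a) or by assumption. We apply Theorems 2.1 and 3.1 with $\Delta=4\nu$.

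For (c), let $(\tilde x,\tilde y)$ be the $\epsilon_0$-solution. The convex function $-S(\tilde x,\cdot)$ is self-concordant with parameter 2, and its Newton decrement at $\tilde y$ is at most $\epsilon_0$. Such a function has a minimizer at local distance at most $2\epsilon_0$ [17, Theorems 4.1.11 and 4.1.13]. Hence $s_k(\tilde x)>0$. Both $\omega_k/s_k(\tilde x)$ and $\omega_k/s_k(x(g))$ lie within a factor $1\pm\epsilon_0$ of $\tilde\lambda_k-\ell_k$, which gives the claim. □

## 4 Application to structured convex problems

We minimize $c^Tx$, with $c\ne0$, subject to $f_k(x)\le0$ for $k=1,\ldots,r$.

**Assumption 4.1** *We are given $x^0$ with all $f_k(x^0)<0$, and radii $0<R_0\le R_1$. The Euclidean ball of radius $R_0$ around $x^0$ is feasible, and some optimal solution $x^*$ satisfies $\|x^*-x^0\|\le R_1$.*

For $0<\epsilon\le\frac12$, a solution *with accuracy $\epsilon$* is a feasible $x$ such that $c^Tx-c^Tx^*\le\epsilon\|c\|R_1$.

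### 4.1 Geometric optimization

**Theorem 4.1** *Let the convex functions $f_k$ satisfy (3.1) for a given matrix $E_0\succeq0$. Suppose that Assumption 4.1 holds, and that $\|x^*-x^0\|_{E_0}\le\varrho$ for a given $\varrho\ge1$. Then a solution with accuracy $\epsilon$ can be found in*

$$O\Bigl(\bigl(\sqrt r+\varrho^{2/3}\bigr)\log^2(r+\varrho)\,\log\frac{R_1}{R_0\epsilon}\Bigr)\quad\text{Newton steps.}$$

*Proof.* Add the constraints $\|x-x^0\|^2\le R_1^2$ and $\|x-x^0\|^2_{E_0}\le\varrho^2$. Corollary 3.1 applies with

$$\bar x=x^0,\qquad E=E_0+I/R_1^2,\qquad\nu=16(r+2)+8\varrho^2,\qquad\omega_k=\nu/(r+2),$$

and with $r_1=r+2$, $r_2=1$. Convexity gives $\|\nabla f_k(x^0)\|\le-f_k(x^0)/R_0$ for the original constraints, so $g=\nabla F(x^0)$ has norm at most $\nu/R_0$.

Halve $g$ until its norm is at most $\nu/R_1$, and replace it by $-\nu c/(R_1\|c\|)$. Then double it until $g=-tc$ with $t\ge6\nu/(\epsilon\|c\|R_1)$. All these moves are allowed by Corollary 3.1(b). By part (a), $x(g)$ has accuracy $\epsilon/2$. A further $O(1+\log\log(2/\epsilon))$ Newton steps bring $\tilde x$ to distance at most $\epsilon R_1/2$ from $x(g)$, and $\tilde x$ is feasible by part (c). □

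In geometric optimization, each $f_k$ is either affine or equal to $\sum_{i\in I_k}e^{a_i^Tx-\alpha_i}-1$.

**Corollary 4.1** *Suppose that Assumption 4.1 holds, that there are $m$ monomials, and that $|a_i^T(x^*-x^0)|\le\Lambda$ for all of them, for a given $\Lambda\ge1$. After $O(\log(m+1))$ computations of leverage scores, the bound of Theorem 4.1 holds with $\varrho^2=2\min\{m,n\}\Lambda^2$.*

*Proof.* Condition (3.1) holds for $E_0=\sum_iw_ia_ia_i^T$ whenever $(a_i^Th)^2\le\|h\|_{E_0}^2$ for all $i$ and $h$. In that case $\|x^*-x^0\|^2_{E_0}\le\Lambda^2\sum_iw_i$. We may take $w_i=1$. Alternatively, the approximate John ellipsoid algorithm of [7] finds nonnegative weights with this property and with sum at most $2n$, using $O(\log(m+1))$ computations of leverage scores. □

### 4.2 $l_p$-norm optimization

Fix $\bar p\ge2$ and assume $\bar p/(\bar p-1)\le p_i\le\bar p$ for all $i$. In this subsection, implied constants depend only on $\bar p$. We assume $m\ge1$ and discard constant terms, so that $a_i\ne0$. Let

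$$P_k=\{i\in I_k:p_i>2\},\qquad Q_k=\{i\in I_k:p_i<2\},\qquad m'=\sum_k|Q_k|,\qquad\bar n=\min\{m,n\},$$

and let $r'$ be the number of nonempty sets $Q_k$.

Powers do not satisfy (3.1), so we smooth them. Large exponents are smoothed directly and small ones through their conjugates.

**Lemma 4.1** *There is a constant $K=K(\bar p)\ge1$ such that the following holds for $g(y)=|y|^p/p$, with $p$ in the above range.*

*(a) If $p\ge2$ and $t>0$, there is $\chi\in C^3(\mathbb R)$ with $0\le\chi-g\le Kt^p$, $\chi''\ge t^{p-2}/K$ and $|\chi'''|\le\chi''/t$.*

*(b) If $p<2$ and $\beta>0$, there are a function $\phi$ satisfying (3.2) and a scalar $\hat a$ with $0\le\phi^*(\hat ay)-\beta g(y)\le K$ for all $y$.*

*(c) For all $y$ and $h$, $\ g(y-h)-2g(y)+g(y+h)\le K\bigl(g(y)-2g(y+h/2)+g(y+h)\bigr)$.*

*Proof.* (a) Fix a smooth even function $\zeta:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\chi_0$ be even, with

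$$\chi_0''=(1-\zeta)g''+a\zeta,\qquad a=\textstyle\int\zeta g''\big/\int\zeta.$$

Then $\chi_0'=g'$ outside $[-2,2]$. Hence $\chi_0-g$, $1/\chi_0''$ and $\chi_0'''/\chi_0''$ are bounded, uniformly for $p\in[2,\bar p]$. Add a constant so that $\chi_0\ge g$, and take $\chi(y)=(Ct)^p\chi_0(y/(Ct))$ for a large constant $C$.

(b) Let $\chi$ and $K_0$ be the function and the constant of (a), for $t=1$ and the conjugate exponent. The function $\phi=K_0(\chi-K_0)$ satisfies (3.2) and $K_0g^*-K_0^2\le\phi\le K_0g^*$. Thus $0\le\phi^*(y)-K_0g(y/K_0)\le K_0^2$, and we take $\hat a=K_0(\beta/K_0)^{1/p}$.

(c) By homogeneity, assume $|y|+|h|=1$. After division by $h^2$, both second differences extend to positive continuous functions of $(y,h,p)$ on a compact set. □

We use the slacks $s_k=-f_k$ for $1\le k\le r$, together with

$$s_0(x)=\gamma-c^Tx,\qquad s_{r+1}(x)=\theta^2-\|x-x^0\|^2.$$

These two have empty sets $P_k$ and $Q_k$. Let $X$ be the set where all $r+2$ slacks are nonnegative. We fix

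$$T=1+\lceil\log_2\bar n\rceil,\qquad\Gamma=2^{2\bar p+2}KT,\qquad\bar w=\Gamma(r+2+m'+T\bar n),\qquad\nu=1536KT\bar w.$$

Smoothing reduces the slacks, so we need a point whose slacks can absorb the loss. The following notion records such a point together with the information that determines the smoothing.

**Definition 4.1** *A frame is a triple $(\bar x,E,\beta)$, with $E\succ0$ and all $\beta_k>0$, such that*

$$\|x-x'\|_E^2\le\nu\quad\text{and}\quad\sum_k\beta_ks_k(x)\le\nu\qquad\text{for all }x,x'\in X.\tag{4.1}$$

*Put $t_i=(a_i^TE^{-1}a_i)^{1/2}$ and*

$$\eta_k=K\Bigl(\sum_{i\in P_k}t_i^{p_i}+\frac{1+|Q_k|}{\beta_k}\Bigr).$$

*The frame has quality $\tau$ if $s_k(\bar x)\ge\tau\eta_k$ for all $k$.*

**Lemma 4.2** *From a frame of quality 2, one can compute a frame $(\bar x^+,E^+,\beta^+)$ of quality $2^{\bar p+1}$ such that $s_0(\bar x^+)\ge\frac1{48}\max_Xs_0$. This takes*

$$O\bigl((\sqrt r+\nu^{1/3}(1+r')^{1/6})\,T\log^3\nu\bigr)$$

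*Newton steps and $O(T)$ computations of leverage scores.*

*Proof.* *Smoothing.* Replace each term $i\in P_k$ by the function of Lemma 4.1(a), with $t=t_i$. Replace each term $i\in Q_k$ by $\phi_i^*(\hat a_i\,\cdot)/\beta_k$, given by Lemma 4.1(b) with $\beta=\beta_k$. Quadratic terms are kept. The new slacks satisfy $s_k-\eta_k\le\hat s_k\le s_k$, and they define a set $\hat X\subseteq X$. By concavity and the quality of the frame,

$$\hat s_k\bigl(\tfrac12(\bar x+x')\bigr)\ge\tfrac12s_k(x')\qquad\text{for all }x'\in X.\tag{4.2}$$

Since $|a_i^Te|\le t_i\|e\|_E$, the scaled slacks $\beta_k\hat s_k$ have the form required in Section 3.

*Weighted centering.* Given positive numbers $w_k$ with sum $w\le\bar w$, let

$$\omega_k=\nu\Bigl(\frac{w_k}w+\frac1{r+2}+\frac{\ell_k}{1+r'}+\mathbf 1_{k=0}\Bigr).$$

By (4.1), Corollary 3.1 applies to the slacks $\beta_k\hat s_k$ with $4\nu$ in place of $\nu$, $r_1=4(r+2)$ and $r_2=4(1+r')$.

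We claim that $g^Tx$, where $g=\nabla F(\bar x)$, varies by $O(\nu^2)$ on $\hat X$. Let $\bar x+h\in\hat X$. We have $0\le\beta_ks_k\le\nu$ on $X$, so Lemma 4.1(c) gives

$$\beta_k\bigl(s_k(\bar x)-s_k(\bar x-h)\bigr)=O(\nu).$$

By concavity, and since $\beta_k\eta_k\le\nu$,

$$\beta_k\nabla\hat s_k(\bar x)^Th\le\beta_k\bigl(\hat s_k(\bar x)-\hat s_k(\bar x-h)\bigr)=O(\nu).$$

Moreover $\beta_k\hat s_k(\bar x)\ge\beta_k\eta_k\ge1$, so the multipliers at $\bar x$ are at most $1+\omega_k$. Hence $-g^Th\le O(\nu^2)$. Corollary 3.1(a) bounds $g^Th$ from above, which proves the claim.

We can therefore halve $g$ a total of $O(\log\nu)$ times and then set it to zero. This yields an approximation $\tilde x$ of $x(0)$. Define

$$\mu_k=\frac{w_k}{\hat s_k(\tilde x)},\qquad G_k=\sum_{i\in P_k}t_i^{p_i-2}a_ia_i^T,\qquad G=\sum_k\mu_kG_k.$$

Corollary 3.1(d) gives $\sum_k\mu_k(\hat s_k+\delta_k)\le24w$ on $\hat X$, where $\delta_k$ now refers to $\hat s_k$. By Lemma 4.1(a), $\delta_k(x')\ge\|x'-x(0)\|^2_{G_k}/(2K)$. Passing from $\hat X$ to $X$ through the midpoints in (4.2), we obtain

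$$\sum_k\mu_ks_k(x)\le48w,\qquad\|x-x'\|_G^2\le768Kw\qquad\text{for all }x,x'\in X.\tag{4.3}$$

In the same way, $\omega_0\ge\nu$ gives $s_0(\tilde x)\ge\frac1{48}\max_Xs_0$.

*Choice of the weights.* We perform $T$ such centerings, all from the given frame, starting with $w_k=\Gamma(1+|Q_k|)$. After each one, we compute the block leverage scores

$$\pi_k=\mu_k\operatorname{tr}\bigl(G_k(E/2+G)^{-1}\bigr),\qquad\sum_k\pi_k\le\operatorname{rank}G\le\bar n.$$

We call $k$ *satisfied* in this round if $w_k\ge\Gamma\pi_k$, and otherwise we double $w_k$. Each round increases $w$ by at most $\Gamma\bar n$, so $w\le\bar w$ throughout. Since $2^{T-1}\ge\bar n$, every $k$ is satisfied in at least one round.

*The new frame.* With superscripts denoting rounds, let

$$\bar x^+=\frac1T\sum_j\tilde x^j,\qquad E^+=\frac E2+\sum_jG^j,\qquad\beta^+=\frac\beta2+\sum_j\mu^j.$$

Condition (4.1) follows from (4.3) and the choice of $\nu$. The bound on $s_0$ is preserved by averaging.

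Fix $k$ and a round $j$ in which it is satisfied. From $E^+\succeq E/2+G^j$ we get

$$(t_i^+)^{p_i}\le2^{\bar p/2}\,t_i^{p_i-2}\,a_i^T(E/2+G^j)^{-1}a_i\qquad(i\in P_k).$$

Therefore

$$\eta_k^+\le K\,\frac{2^{\bar p/2}\pi_k^j+1+|Q_k|}{\mu_k^j}\le\frac{2^{\bar p+1}K}\Gamma\,\hat s_k(\tilde x^j)\le\frac{2^{\bar p+1}KT}\Gamma\,s_k(\bar x^+)=2^{-\bar p-1}s_k(\bar x^+).$$

The last inequality uses the concavity of $s_k$ and its nonnegativity at all the points $\tilde x^j$. □

We can now prove the main result.

**Theorem 4.2** *Consider a problem (LPO) whose exponents lie in $[\bar p/(\bar p-1),\bar p]$, and which satisfies Assumption 4.1. Let $m'$ be the number of terms with $p_i<2$, and $r'$ the number of constraints containing such a term. A solution with accuracy $\epsilon$ can be found deterministically in*

$$O\Bigl(\bigl(\sqrt r+(\min\{m,n\}+m')^{1/3}(1+r')^{1/6}\bigr)\log^5(m+r)\,\log\frac{mR_1}{R_0\epsilon}\Bigr)$$

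*Newton steps and $O(\log(m+r)\log(mR_1/(R_0\epsilon)))$ computations of leverage scores. The implied constants depend only on $\bar p$.*

*Proof.* *The first frame.* Let $\gamma=c^Tx^0+\|c\|R_1$, $\theta=R_0/m$ and

$$\bar x=x^0,\qquad E=\frac{\nu}{4\theta^2}I,\qquad\beta_k=\frac{\nu(1+|Q_k|)}{2(r+2+m')\,s_k(x^0)}.$$

Here $X$ is the ball of radius $\theta$ around $x^0$. Reflection through $x^0$ and concavity give $s_k\le2s_k(x^0)$ on $X$, so (4.1) holds.

For $p\ge2$, we have $|y+h|^p+|y-h|^p\ge2|y|^p+2|h|^p$. Applying this at the feasible points $x^0\pm R_0a_i/\|a_i\|$ gives

$$(R_0\|a_i\|)^{p_i}\le\bar p\,s_k(x^0)\qquad(i\in P_k).$$

Since $t_i=2R_0\|a_i\|/(m\sqrt\nu)$, it follows that

$$\eta_k\le K\,\frac{4\bar p+2(r+2+m')}\nu\,s_k(x^0)\le\tfrac12s_k(x^0).$$

The frame thus has quality 2.

*Enlarging the ball.* Apply Lemma 4.2, replace $\theta$ by $\min\{2\theta,R_1\}$, and divide $E$ and $\beta$ by 4. If $x$ belongs to the new set $X$, then $(x^0+x)/2$ belongs to the old one, and its old slacks are at least one quarter of the new slacks of $x$. Hence (4.1) is preserved. Each $\eta_k$ grows by a factor at most $2^{\bar p}$, so the quality is again 2. After $\lceil\log_2(mR_1/R_0)\rceil$ repetitions, we have $\theta=R_1$ and $x^*\in X$.

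*Cutting the objective.* Apply Lemma 4.2 and decrease $\gamma$ by $\frac12s_0(\bar x^+)$. The set $X$ shrinks but still contains $x^*$, and the quality remains at least 2. The gap $\gamma-c^Tx^*=\max_Xs_0$ is multiplied by at most $95/96$. It is initially at most $2\|c\|R_1$, so after $O(\log(1/\epsilon))$ repetitions the feasible point $\bar x$ has accuracy $\epsilon$.

Finally, $\nu=O(T^3(r+m'+\bar n))$ and $r^{1/3}(1+r')^{1/6}=O(\sqrt r)$, while $T$ and $\log\nu$ are both $O(\log(m+r))$. Lemma 4.2 gives the announced counts. □

**Note 4.1** *The Newton steps are of the usual size. Eliminating $v$ and $\lambda$, one constraint at a time, leaves a positive definite $n\times n$ system. Its matrix is the sum of a multiple of the identity, multiples of the matrices $a_ia_i^T$, and one rank-one matrix per constraint. With dense linear algebra, a Newton step and a computation of leverage scores both take $O((m+r+n)n^2)$ arithmetic operations.*

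## 5 Concluding remarks

In the barrier calculus of [11], the squares of the complexity values add up over all terms and constraints. Theorem 4.2 shows that this rule is not intrinsic to $l_p$-norm optimization. When all exponents are at least 2, the square root is needed only for the constraints. The terms cost a cube root, and their number can be replaced by the dimension. The reason lies in (2.2) and (2.10). Regularization enlarges the region in which Newton's method converges, while the proximal trajectory stays short in the unregularized metric.

The results have limits. We prove no lower bound and do not study bit complexity. Our constants grow exponentially with $\bar p$. For unconstrained regression with one exponent $p\ge2$, the bounds of [2, 12] remain better than ours. Terms with $p_i=1$ must be written as linear constraints, so they count towards $r$.

We leave two questions open.

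- ⋄ Can the factor $(1+r')^{1/6}$ be removed from (1.1)? It appears because the seminorm used for small exponents depends on the multipliers, which makes $L$ finite in Theorem 3.1.
- ⋄ Can the exponent $1/3$ be lowered to $(\bar p-2)/(3\bar p-2)$ when all exponents are at least 2, while keeping the bound additive?
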